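\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\biboptions{authoryear}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\begin{frontmatter}

\title{On the slowest rate for the structural parameter in finite mixtures of location-scale distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of the common scale in a univariate location-scale mixture with at most $m$ components, where $m$ is fixed. The component density is known. We assume that it gives an identifiable model and is bounded by a multiple of $\min\{1,|x|^{-\beta}\}$ for some $\beta>1$. For every such density, a minimum distance estimator attains the rate $n^{-1/(2m)}$ under a truncated logarithmic loss, uniformly over the whole non-compact parameter space. This is the known minimax rate for normal components. If $m\geq4$, normal densities are the only ones for which it cannot be improved; this uniqueness fails for $m=2,3$. A non-normal density whose support is unbounded in both directions allows the rate $n^{-1/(2\lceil m/2\rceil)}$, and a log-concave example shows that this is best possible for every even $m$. If the density is also H\"older continuous, then under the usual integrability condition the maximum likelihood estimator attains these rates at each fixed true value, up to a logarithmic factor.
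\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $f$ be a known probability density on $\R$, called the kernel, and let $X_1,\ldots,X_n$ be independent observations with density
\begin{equation}\label{model}
g(x;\Psi,\sigma)=\int_\R\frac1\sigma f\Big(\frac{x-\mu}{\sigma}\Big)\,d\Psi(\mu),
\qquad \Psi\in\cP_m,\quad\sigma>0 .
\end{equation}
Here $\cP_m$ is the set of probability measures on $\R$ with at most $m$ atoms. Both the mixing distribution $\Psi$ and the structural parameter $\sigma$ are unknown. We ask how slow the best rate for estimating $\sigma$ can be as $f$ varies, and which kernels are the slowest. The difficulty is that an increase in $\sigma$ can be imitated by spreading the atoms of $\Psi$.

Consistency under Model \eqref{model} is well understood. Building on \citet{KW56} and on the normal case treated by \citet{Chen17}, \citet{Liu25} showed that the maximum likelihood estimator (MLE) is strongly consistent without any compactness assumption. They require identifiability, an integrability condition, and a bounded continuous kernel with polynomially bounded tails. Their theorem gives no rate, and their conditions allow kernels that are nowhere differentiable.

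Rates are known under more specific assumptions. \citet{Chen95} and \citet{HK18} studied smooth one-parameter kernels under strong identifiability, a linear independence condition on derivatives. \citet{HN16} verified conditions of this kind, of first and second order, for several families with more than one parameter. The normal kernel violates them because of the heat equation. For this kernel, \citet{WY20} proved that the minimax rate for the common variance over a bounded parameter set is $n^{-1/(2m)}$, and \citet{Ngu26} described how the rate improves when the components are separated. \citet{Bar26} gave rates for infinite mixtures with an unknown common scale, under assumptions on the decay of the characteristic function. We know of no result that provides any rate for all the kernels admitted by \citet{Liu25}, or that excludes a kernel slower than the normal.

We show that no kernel satisfying their identifiability and tail conditions is slower than the normal, and that for $m\geq4$ all the non-normal ones are polynomially faster. Among those whose support is unbounded in both directions there is a large gap: for even $m$, the slowest rate after $n^{-1/(2m)}$ is exactly $n^{-1/m}$. The proof first shows that a kernel for which the root-$n$ rate fails must solve a differential-difference equation. The solutions have only three types of tail, and for each unbounded type we count the atoms needed to imitate a change of scale to a given order.

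Section 2 states the results and Section 3 proves the upper bounds. Section 4 contains examples, including those that give the lower bounds. Section 5 treats the MLE, and Section 6 lists what remains open. Two longer arguments are placed in the Appendix.

\section{Main results}

Throughout, $m$ is fixed, $Z$ has density $f$, and $M(s)=\E e^{sZ}$. We call $f$ normal if $Z$ has a normal distribution with some mean and variance. We keep the labels that \citet{Liu25} give to the following two conditions.
\begin{itemize}
\item[C1.] The distribution \eqref{model} determines $(\Psi,\sigma)\in\cP_m\times(0,\infty)$.
\item[C3.] $f(x)\leq\min\{v_0,v_1|x|^{-\beta}\}$ for some $v_0,v_1>0$ and $\beta>1$.
\end{itemize}
Their other two conditions are not used before Section 5.

We measure errors with the scale-invariant metric
$$
d(\sigma,\sigma')=\min\{1,|\log(\sigma/\sigma')|\},
$$
and write
$$
\cR_n(f,m)=\inf_{\hat\sigma}\ \sup_{\Psi\in\cP_m,\ \sigma>0}\E_{\Psi,\sigma}\,d(\hat\sigma,\sigma)
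$$
for the minimax risk. Let $G_{\Psi,\sigma}$ be the distribution function of \eqref{model}. For a positive integer $r$, we say that \emph{$S(r)$ holds} if there is a constant $c=c(f,m)>0$ such that
$$
\|G_{\Psi,\sigma}-G_{\Psi',\sigma'}\|_\infty\geq c\,d(\sigma,\sigma')^r
\quad\text{for all }\Psi,\Psi'\in\cP_m\text{ and }\sigma,\sigma'>0 .
$$
Since $d\leq1$, $S(r)$ implies $S(r+1)$.

\begin{theorem}\label{upper}
Assume Conditions C1 and C3.
\begin{itemize}
\item[(a)] $S(m)$ holds.
\item[(b)] If $f$ is not normal and $m\geq4$, then $S(m-1)$ holds.
\item[(c)] If $f$ is not normal and its support is unbounded both above and below, then $S(\lceil m/2\rceil)$ holds.
\item[(d)] If $f$ is not normal, $m\geq2$, and $\log M(s)=O(s^2)$ as $s\to\pm\infty$, then $S(\lfloor m/2\rfloor)$ holds.
\item[(e)] If $f$ has bounded support, or $M(s)=\infty$ for some real $s$, then $S(1)$ holds.
\end{itemize}
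\end{theorem}

To turn these inequalities into rates, we use a minimum distance estimator as in \citet{DK68}. Let $G_n$ be the empirical distribution function, and let $(\tilde\Psi,\tilde\sigma)$ minimize $\|G_{\Psi,\sigma}-G_n\|_\infty$ over $\cP_m\times(0,\infty)$ to within $1/n$. If $(\Psi,\sigma)$ is the true value, then
$$
\E\|G_{\tilde\Psi,\tilde\sigma}-G_{\Psi,\sigma}\|_\infty
\leq2\E\|G_n-G_{\Psi,\sigma}\|_\infty+1/n\leq Cn^{-1/2}
$$
by the Dvoretzky--Kiefer--Wolfowitz inequality. By Jensen's inequality, $S(r)$ therefore gives
\begin{equation}\label{risk}
\cR_n(f,m)\leq\sup_{\Psi,\sigma}\E_{\Psi,\sigma}\,d(\tilde\sigma,\sigma)=O(n^{-1/(2r)}).
\end{equation}

The next theorem shows how far Theorem \ref{upper} can be improved.

\begin{theorem}\label{lower}
The following non-normal kernels satisfy Conditions C1 and C3.
\begin{itemize}
\item[(a)] For the density of $\frac12N(-1,1)+\frac12N(1,1)$ and every $m\geq2$,
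$$\cR_n(f,m)\asymp n^{-1/(2\lfloor m/2\rfloor)} .$$
\item[(b)] For the density with $\log M(s)=4\int_0^1(e^{sx}-1)x^{-1}dx$ and $m\in\{2,3\}$,
$$\cR_n(f,m)\asymp n^{-1/(2m)} .$$
\end{itemize}
\end{theorem}

Thus part (d) of Theorem \ref{upper} is sharp for every $m\geq2$, part (c) is sharp for every even $m$, and the restriction $m\geq4$ in part (b) is needed. Part (a) is sharp by the lower bound of \citet{WY20}, which we recall in Example \ref{exnormal}. That bound and \eqref{risk} yield a characterization of the normal distribution.

\begin{corollary}
Assume Conditions C1 and C3, and let $m\geq4$. Then $n^{1/(2m)}\cR_n(f,m)$ is bounded, and it tends to zero if and only if $f$ is not normal.
\end{corollary}

\section{Proofs}

\subsection{Some useful lemmas}

We work with real generalized functions on $\R$. Test functions $\psi$ are smooth and compactly supported. A generalized function $w$ with finite support is identified with the exponential polynomial
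$$
\ip{w}{e^{s\,\cdot}}=\sum_xp_x(s)e^{xs},
$$
where the $p_x$ are polynomials. Let $\cE$ be the ring of these objects; its product is convolution. The element $w$ is a signed measure exactly when all the $p_x$ are constant.

We also allow formal sums over locally finite sets of exponents $x$. Those with exponents bounded above form a ring $\cA_+$, and those with exponents bounded below form a ring $\cA_-$. Their elements are again generalized functions. A nonzero measure $P\in\cE$ has an inverse in each of these rings, given by a geometric series. The operator $\cD w=-(zw)'$, where $z$ is the variable on $\R$, acts on all three rings as the derivation $s\,d/ds$.

Most of our arguments concern sequences. We suppress the index and pass to subsequences when needed. The first lemma is what allows us to dispense with a compact parameter space. Let $\cE(N,B)$ consist of those $w\in\cE$ that are supported in $[-B,B]$ and satisfy $\sum_{p_x\neq0}(1+\deg p_x)\leq N$. Put $\|w\|=\max_{0\leq j<N}|\ip{w}{z^j}|$.

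\begin{lemma}\label{local}
Fix $N$, $B$ and $J$.
\begin{itemize}
\item[(i)] There is a constant $C$ such that $|\ip wh|\leq C\|w\|\,\|h\|_{C^{N-1}[-B,B]}$ for all $w\in\cE(N,B)$ and smooth $h$. A sequence in $\cE(N,B)$ with $\|w\|$ bounded has a subsequence that converges, on every smooth $h$, to an element of $\cE$.
\item[(ii)] Consider a sequence $w=\sum_{i=1}^Jw^i*\delta_{t_i}$, where $w^i\in\cE(N,B)$ and $|t_i-t_{i'}|\to\infty$ for $i\neq i'$. Let $\eta$ be a positive sequence. If
\begin{equation}\label{hyp}
\sup_{t\in\R}|\ip{w*f}{\psi(\cdot-t)}|=O(\eta)\quad\text{for every }\psi,
\end{equation}
then $\max_i\|w^i\|=O(\eta)$. The same holds with $o$ in place of $O$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The value $\ip wh$ is unchanged if $h$ is replaced by its Hermite interpolation polynomial, with multiplicity $1+\deg p_x$ at each $x\in\supp w$. This polynomial has degree less than $N$. In Newton's form its coefficients are divided differences, which are bounded by derivatives of $h$. This proves the inequality. Weak-star compactness gives a convergent subsequence. We may assume that the support points converge as well, so the limit has finite support.

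(ii) Put $\rho=\max_i\|w^i\|$. If either assertion fails, there is a subsequence along which $\rho>0$ and the left side of \eqref{hyp} is $o(\rho)$ for every $\psi$. We may assume that $\rho=\|w^1\|$ and that $w^1/\rho\to w^*\in\cE$, with $w^*\neq0$. The function $h(x)=\E\psi(x+Z)$ and all its derivatives vanish at infinity. Hence, by (i),
$$
\ip{w*f}{\psi(\cdot-t_1)}=\ip{w^1}{h}+o(\rho).
$$
It follows that $w^**f=0$. The Fourier transform of $w^*$ is entire, and that of $f$ does not vanish near zero. So $w^*=0$, a contradiction.
\end{proof}

We call $f$ \emph{exceptional} if
\begin{equation}\label{exc}
P*\cD f=Q*f
\end{equation}
for some nonzero positive measure $P\in\cE$ and some $Q\in\cE$. The next lemma describes the tails of such a kernel. One step of its proof uses the inequality $|M(s)|\leq M(\re s)$ as in the classical proof of Marcinkiewicz's theorem; see \citet[Chapter 7]{Luk70}.

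\begin{lemma}\label{types}
Suppose that \eqref{exc} holds. Then $M$ is entire and
$$L(s):=sM'(s)/M(s)=Q(s)/P(s).$$
Let $p(s)e^{as}$ be the term with the largest exponent in the expansion of $L$ in $\cA_+$, and let $\nu$ be the largest degree of the polynomial coefficients of $Q$. Then one of the following holds.
\begin{itemize}
\item[(P)] $a>0$, and $p$ has a positive leading coefficient.
\item[(N)] $a=0$, $\nu=2$, and $p$ is quadratic with a positive leading coefficient.
\item[(B)] $a=0$, $\nu\leq1$, and $p(s)=bs-\gamma$, where $b=\sup\supp f<\infty$ and $\gamma>0$.
\end{itemize}
In cases (P) and (N), the support of $f$ is unbounded above.
\end{lemma}

We say that the right tail is of Poisson, normal or bounded type, respectively. The type of the left tail is defined by passing to $-Z$. This reflection exchanges $\cA_+$ and $\cA_-$ and leaves $\nu$ unchanged.

\begin{proof}
The characteristic function $\varphi$ of $Z$ satisfies $P(it)\,t\varphi'(t)=Q(it)\varphi(t)$ in the generalized sense, and hence classically for small $t\neq0$. As $P(0)>0$ and $\varphi(t)\to1$ when $t\to0$, we must have $Q(0)=0$. So for small $t$, $\varphi(t)$ is the value at $s=it$ of
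$$
\exp\int_0^s\frac{Q(u)}{uP(u)}\,du .
$$
This function is analytic in a neighborhood of the whole real axis, because $P$ is positive there. Now a moment generating function is finite near zero if the characteristic function is analytic at zero, and it is singular at each finite endpoint of its interval of finiteness \citep[Theorem 7.1.1]{Luk70}. Hence $M$ is entire and $L=Q/P$. Clearly $L\neq0$.

There are $s_0\geq1$ and $\eta>0$ such that, on $\re s\geq s_0$, the function $P$ has no zeros and
$$
L(s)=p(s)e^{as}+O(|s|^\nu e^{(a-\eta)\re s}).
$$
Then $M$ has no zeros there either, and we put $K=\log M$. On the real axis, $K'=L/s$ increases to $\sup\supp f$. If $a>0$, or if $a=0$ and $\deg p\geq2$, it follows that $p$ has a positive leading coefficient and that the support is unbounded above. This settles the case $a>0$.

Let $a\leq0$. Put $p_0=p$ if $a=0$ and $p_0=0$ otherwise, and let $\kappa\leq\nu$ be the degree of $p_0$, with $\kappa=0$ if $p_0=0$. Integrating $(L-p_0)/s$ along horizontal rays gives
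\begin{equation}\label{Kexp}
K(s)=K_0(s)+p_0(0)\log s+O(|s|^{\nu-1}e^{-\eta\re s}),\qquad\re s\geq s_0,
\end{equation}
where $K_0$ is a real polynomial with $sK_0'(s)=p_0(s)-p_0(0)$.

If $\kappa\geq4$, let $s\to\infty$ along the ray with argument $\theta\in(0,\pi/2)$ in the inequality $\re K(s)\leq K(\re s)$. We obtain $\cos\kappa\theta\leq\cos^\kappa\theta$. This is false at $\theta=2\pi/\kappa$ if $\kappa\geq5$, and near $\pi/2$ if $\kappa=4$. Thus $\kappa\leq3$.

Next we show that $\nu\geq2$ forces $\nu=\kappa=2$, which is case (N). Otherwise $\kappa<\nu$ or $\kappa=\nu=3$, and in both cases \eqref{Kexp} gives $\re K(s_0+i\tau)=O(\tau^{\nu-1})$ as $\tau\to\infty$. By Dirichlet's approximation theorem, choose a sequence $\tau\to\infty$ such that $e^{i\tau x}\to1$ for all the exponents $x$ of $P$ and $Q$. The functions
$$
u_\tau(s)=\tau^{1-\nu}\log|M(s+i\tau)|\leq\tau^{1-\nu}\log M(\re s)
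$$
are subharmonic on $\mathbb C$, and $u_\tau(s_0)$ is bounded. By the compactness theorem for subharmonic functions \citep[Theorem 4.1.9]{Hor90}, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. The limit is nonpositive on $\mathbb C$, so it is constant. On the other hand, write $Q=\sum_{j\leq\nu}s^jQ_j$, where the $Q_j$ are signed measures. Locally uniformly on $\re s>s_0$,
$$
2\frac{\partial u_\tau}{\partial s}
=\tau^{1-\nu}\frac{L(s+i\tau)}{s+i\tau}\longrightarrow i^{\nu-1}\frac{Q_\nu(s)}{P(s)} .
$$
This limit is not identically zero, a contradiction.

Finally, let $\nu\leq1$ and write $p_0=bs-\gamma$. Then $b=\lim_{s\to\infty}K'(s)=\sup\supp f$. By \eqref{Kexp}, $\E e^{s(Z-b)}\sim Cs^{-\gamma}$ with $C>0$. The left side tends to zero because $Z$ has no atom at $b$. So $\gamma>0$, and we are in case (B).
\end{proof}

\begin{lemma}\label{unbounded}
An exceptional kernel has unbounded support.
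\end{lemma}

The proof is in Appendix A.1.

For an exceptional kernel, define
\begin{equation}\label{rec}
R_0=1,\qquad (j+1)R_{j+1}=\cD R_j+LR_j .
\end{equation}
By induction, $P^jR_j\in\cE$. We may therefore regard $R_j$ as a meromorphic function, or expand it in $\cA_+$ or in $\cA_-$. As a function it equals $\cD^jM/(j!M)$. Equivalently, as power series in $\eps$,
\begin{equation}\label{gen}
\sum_{j\geq0}\eps^jR_j(s)=\frac{M(e^\eps s)}{M(s)}=\exp\int_0^\eps L(e^us)\,du .
\end{equation}
The next lemma replaces a failure of $S(r)$ by a relation between two discrete measures.

\begin{lemma}\label{reduce}
Assume Conditions C1 and C3, and suppose that $S(r)$ fails for some integer $r\geq1$. Then there are sequences of positive numbers $\eps\to0$ and of positive measures $U,V$ with the following properties. Each of $U,V$ has mass at most one and at most $m$ atoms, lying in a fixed bounded interval. Both converge weakly to a measure $P$ with $P(\{0\})>0$, and \eqref{exc} holds for this $P$ and some $Q$. For every test function $\psi$,
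\begin{equation}\label{main}
\Big\langle U-V*\sum_{j=0}^r\eps^jR_j,\ \psi\Big\rangle=o(\eps^r),
\end{equation}
whether the $R_j$ are expanded in $\cA_+$ or in $\cA_-$.
\end{lemma}

\begin{proof}
Let $f_u$ denote the density of $e^uZ$. After a change of location and scale, the failure of $S(r)$ gives sequences $\eps>0$ and $\bar U,\bar V\in\cP_m$, with $\bar V(\{0\})\geq1/m$, such that the distribution functions of $\bar U*f$ and $\bar V*f_\eps$ differ uniformly by $o(\min\{1,\eps\}^r)$.

We may assume that the numbers of atoms are constant, that the weights converge, and that $\eps$ and all differences between atoms converge in $[-\infty,\infty]$. Group together the atoms whose differences stay bounded. This gives
$$
\bar U=\sum_{i=1}^JU^i*\delta_{t_i},\qquad\bar V=\sum_{i=1}^JV^i*\delta_{t_i},
$$
where $t_1=0$, $|t_i-t_{i'}|\to\infty$ for $i\neq i'$, and the $U^i,V^i$ are supported in a fixed bounded interval. Put $U=U^1$ and $V=V^1$. Let $P'$ and $P$ be their respective limits, so that $P(\{0\})\geq1/m$.

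In the first step, we show that $\eps\to0$. The density $\bar U*f$ gives mass at least $1/(2m)$ to some interval of fixed length, whereas $\bar V*f_\eps\leq v_0e^{-\eps}$. This excludes $\eps\to\infty$. If $\eps\to\eps_0\in(0,\infty)$, taking vague limits gives $P'*f=P*f_{\eps_0}$. Then $P'$ and $P$ have the same positive mass, and normalizing them contradicts C1. Thus $\eps\to0$, and integration by parts gives
\begin{equation}\label{small}
\sup_t|\ip{\bar U*f-\bar V*f_\eps}{\psi(\cdot-t)}|=o(\eps^r).
\end{equation}

In the second step, we derive \eqref{exc}. Put
$$
h_\eps(x)=\frac{\E\psi(x+e^\eps Z)-\E\psi(x+Z)}{\eps}
=\frac1\eps\int_0^\eps\!\!\int_\R\psi'(x+z)\,zf_u(z)\,dz\,du .
$$
By C3, $h_\eps$ is bounded and vanishes at infinity, uniformly in $\eps\leq1$. Also $h_\eps(x)\to\ip{\cD f}{\psi(x+\cdot)}$ locally uniformly. By \eqref{small}, uniformly in $t$,
\begin{equation}\label{first}
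\ip{(\bar U-\bar V)*f}{\psi(\cdot-t)}=\eps\int h_\eps(x-t)\,d\bar V(x)+o(\eps).
\end{equation}
Lemma \ref{local} shows that $\|U^i-V^i\|=O(\eps)$ for all $i$. Hence $P'=P$, and we may assume that $(U-V)/\eps\to Q\in\cE$. Divide \eqref{first} by $\eps$ and take $t=0$. The groups with $i\neq1$ contribute $o(1)$ to each side, and the limit is \eqref{exc}.

In the last step, we expand to order $r$. By Lemma \ref{types}, $Z$ has moments of all orders. Taylor's formula therefore gives
$$
\sup_t\Big|\Big\langle f_\eps-\sum_{j=0}^r\frac{\eps^j}{j!}\cD^jf,\ \psi(\cdot-t)\Big\rangle\Big|=O(\eps^{r+1}).
$$
Comparing Fourier transforms shows that $P^r*\cD^jf/j!=(P^rR_j)*f$ for $j\leq r$. Consider
$$
w^i=P^r*U^i-V^i*\sum_{j=0}^r\eps^j(P^rR_j).
$$
These lie in $\cE(N,B)$ for some fixed $N$ and $B$. By \eqref{small} they satisfy \eqref{hyp} with $o(\eps^r)$ on the right, so $\|w^1\|=o(\eps^r)$. Convolve $w^1$ with the inverse of $P^r$ in $\cA_+$ or $\cA_-$. Only finitely many atoms of the inverse contribute to the pairing with a given $\psi$, so Lemma \ref{local}(i) yields \eqref{main}.
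\end{proof}

We now count the atoms of $U$ in the setting of Lemma \ref{reduce}. All the atoms converge, and we call their limits \emph{sites}. Let $U_x$ and $V_x$ be the parts of $U$ and $V$ formed by the atoms that converge to $x$. Let $k(x)$ be the number of atoms of $U_x$, and let $\pi_x$ be the mass of $V_x$. Thus
\begin{equation}\label{budget}
\sum_xk(x)\leq m .
\end{equation}
Put $x_-=\min\supp P$ and $x_+=\max\supp P$.

Expand $R_j$ in $\cA_+$, and let $R_{j,x}$ be its part at $x$. Apply \eqref{main} to monomials multiplied by a cutoff that equals one near $x$ and has sufficiently small support. For every fixed $x\in\R$ we get
\begin{equation}\label{site}
\ip{U_x}{h}=\sum_y\sum_{j=0}^r\eps^j\ip{V_y*R_{j,x-y}}{h}+o(\eps^r).
\end{equation}
By linearity, this holds uniformly over polynomials $h$ of bounded degree with bounded coefficients.

The $R_j$ need not be positive, so contributions from different sites may cancel in \eqref{site}. The last two lemmas give bounds that survive such cancellation. In the first, we test against the square of a polynomial that vanishes at the atoms, a device from the theory of moment matrices \citep{Lin89,WY20}.

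\begin{lemma}\label{normal}
If the right tail is of type (N), then $\sum_{x\geq x_+}k(x)\geq r+1$.
\end{lemma}

\begin{proof}
Write $p=c_0+c_1s+c_2s^2$, with $c_2>0$. All the $R_j$ are supported in $(-\infty,0]$, and the $R_{j,0}$ satisfy \eqref{rec} with $p$ in place of $L$. Hence
$$
\sum_j\eps^jR_{j,0}=\exp\big\{c_0\eps+c_1(e^\eps-1)s+\tfrac12c_2(e^{2\eps}-1)s^2\big\}.
$$
This is the transform of $\Gamma=e^{c_0\eps}N\big(c_1(e^\eps-1),c_2(e^{2\eps}-1)\big)$, whose moments are smooth in $\eps$. So \eqref{site} becomes
$$
\ip{U_x}h=\ip{V_x*\Gamma}{h}+O\Big(\eps\sum_{y>x}\pi_y\Big)+o(\eps^r).
$$
Take $h(z)=\prod_u(z-u)^2$, where $u$ runs over the atoms of $U_x$ and an empty product is one. The left side vanishes. Under any normal distribution with variance $v$, a monic polynomial of degree $k$ has mean square at least $k!\,v^k$, as its Hermite expansion shows. Therefore
\begin{equation}\label{induct}
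\pi_x\eps^{k(x)}\leq C\eps\sum_{y>x}\pi_y+o(\eps^r).
\end{equation}

Put $\bar k(x)=\sum_{y\geq x}k(y)$. We claim that $\pi_x\eps^{\bar k(x)}=o(\eps^r)$ at every site. To see this, multiply \eqref{induct} by $\eps^{\bar k(x)-k(x)}$ and use downward induction over the finitely many sites, noting that $\bar k(y)\leq\bar k(x)-k(x)$ for $y>x$. Since $\pi_{x_+}$ has a positive limit, the claim gives $\bar k(x_+)>r$.
\end{proof}

\begin{lemma}\label{poisson}
If the right tail is of type (P), then there are points $x_+=\xi_0<\xi_1<\cdots<\xi_r$, with successive gaps at least $a$, such that $k(\xi_l)\geq1$ for every $l$. If $p$ is not constant, then also $V_{\xi_l}\neq0$ for every $l$.
\end{lemma}

\begin{proof}
By \eqref{rec}, $R_j$ is supported in $(-\infty,ja]$ and $R_{j,ja}=p(s)^je^{jas}/j!$. We may assume that $\pi_y\eps^{j-l}$ converges in $[0,\infty]$ for all $y$ and all $0\leq j,l\leq r$. Call the pair $(y,j)$ \emph{$l$-visible} if this limit is positive. This requires $j\leq l$, and $(x_+,0)$ is $l$-visible for every $l$. Define
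$$
\xi_l=\max\{y+ja:\ (y,j)\text{ is $l$-visible}\}.
$$
Then $\xi_0=x_+$. If $l<r$ and $(y,j)$ is $l$-visible, then $(y,j+1)$ is $(l+1)$-visible. Hence $\xi_{l+1}\geq\xi_l+a$.

Consider \eqref{site} at $x=\xi_l$. A pair that is not $l$-visible contributes $o(\eps^l)$. An $l$-visible pair contributes only if $y+ja=\xi_l$. Let $\rho$ be the largest value of $\pi_y\eps^j$ among these last pairs, so that $\eps^l=O(\rho)$. Since $V_y/\pi_y\to\delta_y$, along a subsequence we have, in the sense of moments,
$$
\frac{U_{\xi_l}}{\rho}\longrightarrow e^{\xi_ls}\sum_{j=0}^l\theta_j\frac{p(s)^j}{j!},
\qquad\theta_j\geq0,\quad\max_j\theta_j=1 .
$$
The limit is nonzero because $p(s)>0$ for large $s$. So $k(\xi_l)\geq1$.

The measures $U_{\xi_l}/\rho$ are positive, have bounded mass, and have supports shrinking to $\xi_l$. Their limit must therefore be a multiple of $\delta_{\xi_l}$. If $p$ is not constant, this forces $\theta_j=0$ for $j\geq1$. Then $\theta_0=1$, and so $V_{\xi_l}\neq0$.
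\end{proof}

Because \eqref{main} also holds in $\cA_-$, the mirror images of Lemmas \ref{normal} and \ref{poisson} apply to the left tail, for the same $U$ and $V$.

\subsection{Proof of Theorem \ref{upper}}

In each part, suppose that the stated property $S(r)$ fails. By Lemma \ref{reduce}, $f$ is exceptional. By Lemmas \ref{types} and \ref{unbounded}, $M$ is finite everywhere and the support is unbounded. This already proves (e).

At least one tail is of type (N) or (P). By Lemma \ref{normal} or \ref{poisson}, $U$ has at least $r+1$ atoms. For $r=m$ this contradicts \eqref{budget}, which proves (a).

For (c), both tails are of type (N) or (P). Suppose first that one of them, say the right tail, is of type (P). Then $U$ has at least $r$ atoms at sites strictly greater than $x_+$. The left tail supplies at least $r+1$ atoms at sites not exceeding $x_-$. Hence $m\geq2r+1$.

Suppose next that both tails are of type (N). If $x_-=x_+$, then $P$ is a point mass and $L=Q/P$ lies in $\cE$. Its largest and smallest exponents are both zero, so $L$ is a quadratic polynomial, and $f$ is normal. As this is excluded, $x_-<x_+$. The two applications of Lemma \ref{normal} then count disjoint sets of atoms, and
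\begin{equation}\label{NN}
m\geq2r+2 .
\end{equation}
Both conclusions are impossible for $r=\lceil m/2\rceil$. This proves (c).

Under the assumption of (d), neither tail is of type (P), since $\log M$ would then grow exponentially. Types (B) and (N) cannot occur together, because they require different values of $\nu$. By Lemma \ref{unbounded}, both tails are thus of type (N). So \eqref{NN} holds, which is impossible for $r=\lfloor m/2\rfloor$.

In view of (c) and (e), part (b) remains to be proved only when the support is bounded on exactly one side. This is done in Appendix A.2. \qed

\section{Examples}

Condition C1 is automatic when $f$ has unbounded support. Indeed, the quantile function of $G_{\Psi,\sigma}$ differs by a bounded amount from $\sigma$ times that of $Z$, and so it determines $\sigma$. The characteristic function of $\Psi$ is then determined near zero, and hence everywhere. All the kernels below have unbounded support.

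For lower bounds we use the Hellinger distance, defined by $H^2(g,g')=\int(\sqrt g-\sqrt{g'})^2$, and Le Cam's two-point method \citep[Chapter 2]{Tsy09}. Suppose that for every small $\eps>0$ there are two members of Model \eqref{model} with scales $1$ and $e^\eps$ and with Hellinger distance $O(\eps^q)$. Taking $\eps$ to be a small multiple of $n^{-1/(2q)}$ gives
\begin{equation}\label{lecam}
\cR_n(f,m)\geq cn^{-1/(2q)}\quad\text{for some }c>0.
\end{equation}

\begin{example}[Normal distribution]\label{exnormal}
Let $f=\phi$, the standard normal density.
\end{example}

We recall the moment matching argument of \citet{WY20}, because the next example builds on it. Let $N$, $N'$ and $W$ be independent, where $N$ and $N'$ are standard normal and $W$ has the $q$-point Gauss--Hermite distribution. Thus $\E W^j=\E N^j$ for $j<2q$. Put $\tau^2=e^{2\eps}-1$, and let $g_1$ and $g_2$ be the densities of $N+\tau N'$ and $N+\tau W$. For small $\tau$ we have $g_1\geq\phi/2$, and the Hermite expansion gives
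\begin{equation}\label{GH}
H^2(g_1,g_2)\leq2\int\frac{(g_1-g_2)^2}{\phi}
=2\sum_{j\geq2q}\frac{\tau^{2j}(\E N^j-\E W^j)^2}{j!}=O(\eps^{2q}).
\end{equation}
With $q=m$, this and Theorem \ref{upper}(a) show that $\cR_n(\phi,m)\asymp n^{-1/(2m)}$.

\begin{example}[A log-concave kernel with half the exponent]
Let $Z=N+T$, where $T$ is independent of $N$ and uniform on $\{-1,1\}$.
\end{example}

The density is proportional to $e^{-x^2/2}\cosh x$. It is positive, symmetric and log-concave, and it satisfies C3. Since $M(s)=e^{s^2/2}\cosh s$, Theorem \ref{upper}(d) gives $S(q)$ with $q=\lfloor m/2\rfloor$.

For the lower bound, we let the discrete part of the kernel and the mixing variable change places. Let $T'$ be a copy of $T$, with all variables independent. Compare
$$
T'+e^\eps(N+T)\qquad\text{and}\qquad(e^\eps T+\tau W)+(N+T').
$$
The first follows Model \eqref{model} with scale $e^\eps$ and two atoms. The second follows it with scale $1$ and at most $2q\leq m$ atoms. Their distributions are obtained from $g_1$ and $g_2$ by adding the same independent variable $T'+e^\eps T$. This cannot increase the Hellinger distance, so \eqref{GH} gives \eqref{lecam}. Theorem \ref{lower}(a) follows.

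\begin{example}[Generalized Dickman distribution]
Let $\log M(s)=4\int_0^1(e^{sx}-1)x^{-1}dx$, so that $L(s)=4(e^s-1)$.
\end{example}

This distribution on $[0,\infty)$ is self-decomposable. Hence it has a density, which is unimodal \citep{Yam78}. The identity $M'=LM/s$ says that
$$
xf(x)=4\int_{x-1}^xf(z)\,dz .
$$
It follows that $f$ is a multiple of $x^3$ on $[0,1]$, is positive on $(0,\infty)$, belongs to $C^2(\R)$, and satisfies C3. Differentiation gives $xf'(x)=3f(x)-4f(x-1)$, and unimodality gives $f(x)\geq(2/x)f(x-1/2)$ for large $x$. Thus there are constants $C$ and $A$ such that
$$
|f^{(j)}(x-y)|\leq Cx^Af(x),\qquad x\geq1,\quad1\leq y\leq6,\quad j=0,1,2 .
$$
The left side vanishes for $x<1$. So these functions are uniformly bounded in the norm $\|u\|_*=(\int_0^\infty u^2/f)^{1/2}$, and $\|f\|_*=1$.

By \eqref{gen}, $f_\eps=Y*f$ with
$$
Y=\sum_{j\geq0}e^{-4\eps}\frac{(4\eps)^j}{j!}\,Y_j ,
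$$
where $Y_j$ is a probability measure on $[j,je^\eps]$. Form $Y'$ from $Y$ by moving the terms with $j\geq6$ to zero. Then $H^2(Y*f,Y'*f)=O(\eps^6)$. Form $\Psi\in\cP_m$ from $Y$ by moving the terms with $j\geq m$ to zero and replacing each remaining $Y_j$ by a point mass at its mean. For $m\in\{2,3\}$, Taylor's formula gives
$$
\|(Y'-\Psi)*f\|_*\leq C\sum_{1\leq j<m}\eps^{j+2}+C\eps^m=O(\eps^m).
$$
Since $\Psi*f\geq f/2$ for small $\eps$, we conclude that $H(f_\eps,\Psi*f)=O(\eps^m)$. Now \eqref{lecam} and Theorem \ref{upper}(a) prove Theorem \ref{lower}(b).

\begin{example}[Logistic, extreme-value and $t$ distributions]
Let $f$ be one of the three non-normal univariate kernels considered by \citet{Liu25}.
\end{example}

In each case C3 holds and $M(2)=\infty$. Theorem \ref{upper}(e) gives $\cR_n(f,m)=O(n^{-1/2})$ for every $m$. This order is exact, since the one-component scale family has finite Fisher information.

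\section{Extension to the maximum likelihood estimator}

Let $g_0=g(\cdot;\Psi_0,\sigma_0)$ be the true density and let $\ell_n$ be the log-likelihood function. The remaining conditions of \citet{Liu25} are C2, that $\int g_0|\log g_0|<\infty$, and C4, that $f$ is continuous. Their Theorem 1 states that, under C1--C4, an estimator $(\bar\Psi,\bar\sigma)$ is strongly consistent whenever
\begin{equation}\label{near}
\ell_n(\bar\Psi,\bar\sigma)-\ell_n(\Psi_0,\sigma_0)\geq c
\end{equation}
for a fixed real $c$. The MLE is such an estimator.

\begin{theorem}
Assume Conditions C1--C4 and that $f$ is H\"older continuous on $\R$ with some positive exponent. Let $r$ be such that $S(r)$ holds; $r=m$ is always allowed. Then every estimator satisfying \eqref{near} obeys
$$
|\bar\sigma-\sigma_0|=O\big\{(n^{-1}\log n)^{1/(2r)}\big\}\quad\text{almost surely.}
$$
\end{theorem}

\begin{proof}
We use a standard bracketing argument. By consistency, C3 and the Borel--Cantelli lemma, there is a constant $A$ such that almost surely, for large $n$, we have $\bar\sigma\in[\sigma_0/2,2\sigma_0]$ and all the observations lie in $I=[-n^A,n^A]$.

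Put $\eta=n^{-A-2}$, and restrict $\sigma$ to $[\sigma_0/2,2\sigma_0]$. By C3, the components located beyond a suitable power of $n$ contribute at most $\eta/2$ on $I$. By H\"older continuity, rounding the other parameters to a grid whose mesh is a suitable negative power of $n$ changes the density on $I$ by at most $\eta/2$. Hence there is a family of at most $n^C$ functions $u$ such that each $g=g(\cdot;\Psi,\sigma)$ satisfies $g1_I\leq u\leq(g+2\eta)1_I$ for one of them.

Write $\rho(u)=\int\sqrt{ug_0}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely for large $n$,
$$
\prod_{i=1}^n\{u(X_i)/g_0(X_i)\}^{1/2}\leq n^{C+2}\rho(u)^n
$$
for every $u$ in the family. For the $u$ attached to $\bar g=g(\cdot;\bar\Psi,\bar\sigma)$, the left side is at least $e^{c/2}$. Hence $\rho(u)\geq1-O(n^{-1}\log n)$. By the Cauchy--Schwarz inequality, $\rho(u)\leq\rho(\bar g)+2/n$. Thus $H^2(\bar g,g_0)=2-2\rho(\bar g)=O(n^{-1}\log n)$. The uniform distance between the distribution functions is at most $H(\bar g,g_0)$, and $S(r)$ gives the result.
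\end{proof}

\section{Summary and discussion}

The identifiability and tail conditions used for consistency under Model \eqref{model} already guarantee the uniform rate $n^{-1/(2m)}$ for the structural parameter. For $m\geq4$, only normal kernels prevent a better guarantee. For even $m$ and supports unbounded in both directions, excluding them improves the best guarantee to exactly $n^{-1/m}$.

Some questions remain open. For kernels whose support is bounded on exactly one side, we have proved only $S(m-1)$ in general, for $m\geq4$. We do not know whether an exponent close to $m/2$ is valid for them when $m$ is large. For odd $m$, the exponents in Theorem \ref{upper}(c) and Theorem \ref{lower}(a) differ by one. Our constants depend on $f$ and $m$ and are not explicit, since the proofs proceed by contradiction. We have not addressed the slowest rate for $\Psi$ or the multivariate model.

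\section*{A. Appendix}

\subsection*{{\rm A.1.} Proof of Lemma \ref{unbounded}}

Suppose that the support is bounded. Then both tails are of type (B), and
$$
L=A_0+sA_1,\qquad A_j=Q_j/P,
$$
for signed measures $Q_0,Q_1\in\cE$. The function $A_0$ is bounded outside a vertical strip. Also $A_0(0)=L(0)=0$, while $A_0(s)\to-\gamma\neq0$ as $s\to+\infty$.

It suffices to show that $A_0$ is entire. Indeed, an entire quotient of two functions of exponential type is of exponential type \citep{Lev96}. The Phragm\'en--Lindel\"of principle then bounds $A_0$ in the strip, so $A_0$ is constant, a contradiction.

Let $\omega(\tau)=(e^{i\tau x})_x$, where $x$ runs over the exponents of $P$ and $Q$. Let $\mathbb T$ be the closure of $\{\omega(\tau):\tau\in\R\}$. By Dirichlet's approximation theorem, each point of $\mathbb T$ is a limit of $\omega(\tau)$ along a sequence $\tau\to\infty$. Define $P(s;\omega)$ and $A_j(s;\omega)$ by replacing each $e^{xs}$ by $\omega_xe^{xs}$. Thus $A_j(s+i\tau)=A_j(s;\omega(\tau))$.

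Let $\mathcal C$ be a circle that passes through no zero of $P$. Choose an open neighborhood $\Omega$ of $\omega(0)$ in $\mathbb T$ such that $P(s;\omega)$ is bounded away from zero on $\mathcal C\times\Omega$. Let $\tau$ be large, with $\omega(\tau)\in\Omega$. The argument principle for $M$ on $\mathcal C+i\tau$ shows that
\begin{equation}\label{arg}
\frac1{2\pi i}\oint_{\mathcal C}A_1(s;\omega(\tau))\,ds
+\frac1{2\pi i}\oint_{\mathcal C}\frac{A_0(s;\omega(\tau))}{s+i\tau}\,ds
\end{equation}
is an integer. The second term is $O(1/\tau)$. Passing to limits, we see that $(2\pi i)^{-1}\oint_{\mathcal C}A_1(s;\omega)\,ds$ is an integer for every $\omega\in\Omega$. The second term of \eqref{arg} is then an integer too, so it is zero when $\tau$ is large enough.

Put $J_l(\omega)=\oint_{\mathcal C}s^lA_0(s;\omega)\,ds$. We have shown that
$$
\sum_{l\geq0}\frac{(-1)^lJ_l(\omega(\tau))}{(i\tau)^{l+1}}=0
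$$
for all large $\tau$ with $\omega(\tau)\in\Omega$. Suppose that $J_0,\ldots,J_{l-1}$ vanish on $\Omega$. Multiply by $\tau^{l+1}$ and let $\tau\to\infty$ with $\omega(\tau)\to\omega\in\Omega$. This gives $J_l(\omega)=0$. By induction, $\oint_{\mathcal C}s^lA_0(s)\,ds=0$ for all $l\geq0$, so $A_0$ has no pole inside $\mathcal C$. As $\mathcal C$ can be arbitrarily large, $A_0$ is entire. \qed

\subsection*{{\rm A.2.} Proof of Theorem \ref{upper}(b) for supports bounded on one side}

Reflecting and translating $Z$ does not affect C1, C3 or $S(r)$, apart from the constants in C3. We may thus assume that $\inf\supp f=0$ and that the support is unbounded above. Suppose that $S(r)$ fails for $r=m-1\geq3$, and apply Lemma \ref{reduce}. The left tail is of type (B), so $\nu\leq1$ and the right tail is of type (P).

By Lemma \ref{poisson} and \eqref{budget}, $U$ has exactly one atom at each of the sites $\xi_0,\ldots,\xi_{m-1}$ and no others. Since $U\to P$ and $\xi_0=\max\supp P$, the measure $P$ is a point mass, and $\xi_0=0$. Thus $L\in\cE$, and Lemma \ref{types} for the two tails gives a finite sum
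$$
L(s)=-\gamma+\sum_{0<x\leq a}(\lambda_x+b_xs)e^{xs}.
$$
Introduce the signed measures
$$
\zeta_x=\int_0^\eps\delta_{xe^u}\,du,\qquad
\Lambda_x=\lambda_x\zeta_x+\frac{b_x}{x}(\delta_{xe^\eps}-\delta_x),\qquad
\Lambda=\sum_{0<x\leq a}\Lambda_x .
$$
By \eqref{gen}, the $R_j$ are the Taylor coefficients in $\eps$ of $e^{-\gamma\eps}\exp(\Lambda)$, where $\exp$ denotes the convolution exponential. On a bounded set, only finitely many powers of $\Lambda$ contribute to $\exp(\pm\Lambda)$, and the total variation stays bounded. So \eqref{main} gives
$$
U-e^{-\gamma\eps}V*\exp(\Lambda)=o(\eps^3)
$$
on test functions. By the Banach--Steinhaus theorem, this is uniform over bounded translates of a test function. All the supports have a common lower bound, so we may convolve with $\exp(-\Lambda)$. Translate $U$ and $V$ by a common amount $o(1)$, and multiply them by factors with positive finite limits, so that
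\begin{equation}\label{inv}
U_0=\delta_0,\qquad V=U*\exp(-\Lambda)+o(\eps^3).
\end{equation}
As in \eqref{site}, we may read this relation one site at a time, in the sense of moments.

The only site of $U$ below $a$ is zero. For $0<x<a$, \eqref{inv} therefore gives $V_x/\eps\to-(\lambda_x+b_xs)e^{xs}$. As $V_x$ is positive and its support shrinks to $x$, the limit is a multiple of $\delta_x$. Hence $b_x=0$, and $\Lambda_x$ has total variation $O(\eps)$. At the site $a$, \eqref{inv} now reads
\begin{equation}\label{ata}
U_a-V_a=\lambda_a\zeta_a+\frac{b_a}{a}(\delta_{ae^\eps}-\delta_a)+\Theta+o(\eps^3).
\end{equation}
Here $\Theta$ collects the products of two or more $\Lambda_x$ whose indices add up to $a$. It is supported in $[a,ae^\eps]$ and has total variation $O(\eps^2)$. Recall that $U_a$ has at most one atom.

Suppose first that $b_a=0$, so that $\lambda_a>0$. Let $u$ be the atom of $U_a$, or $u=a$ if there is none. Test \eqref{ata} against $h(z)=(z-u)^2$. The left side is nonpositive. Let $h^*$ be the maximum of $h$ on $[a,ae^\eps]$. For some $c>0$ we have $h^*\geq c\eps^2$ and $\int h\,d\zeta_a\geq c\eps h^*$, while $\int h\,d\Theta=O(\eps^2h^*)$. The right side is thus eventually positive, a contradiction.

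Suppose next that $b_a\neq0$. By Lemma \ref{poisson}, $V$ also has exactly one atom at each $\xi_l$ and no others. So
$$
U_a-V_a=\alpha\,\delta_{a+u}-\alpha'\,\delta_{a+v},\qquad\alpha,\alpha'\geq0 .
$$
Both weights tend to zero, because $P(\{a\})=0$. Put $\mu_j=\alpha u^j-\alpha'v^j$. By \eqref{ata}, $\mu_0=O(\eps)$ and $\mu_j\sim(b_a/a)(a\eps)^j$ for $j=1,2,3$. With $\Delta=\alpha\alpha'(u-v)^2$, direct expansion gives
\begin{align*}
\Delta&=\mu_1^2-\mu_0\mu_2\sim b_a^2\eps^2,\\
(u+v)\Delta&=\mu_1\mu_2-\mu_0\mu_3=O(\eps^3),\\
uv\,\Delta&=\mu_2^2-\mu_1\mu_3=O(\eps^4).
\end{align*}
Hence $(u-v)^2=(u+v)^2-4uv=O(\eps^2)$. Since $\alpha\alpha'\to0$, this makes $\Delta=o(\eps^2)$, which contradicts the first line. \qed

\end{document}
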